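# Sharp error of tree approximations for energy contracts with Brownian price factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study commodity contracts in which randomness affects only the prices, and the prices are functions of $d$ Brownian factors, as in the Black model. The volumes range over an arbitrary compact set. We assume that the price formulae are differences of convex functions of total size at most $M$, and that no decision date lies in $(0,\tau)$. Replacing the factors by an $n$-step random walk then changes the value by at most $CM\tau^{-1/2}/n$ if the steps match four Gaussian moments, and by at most $CM\tau^{-1/2}(\log n)/n$ if they match three. The constant does not depend on the constraints, the state dimension or the number of dates. Both orders in $n$ are attained: in particular, the worst-case error of the binomial tree over this class is exactly of order $(\log n)/n$. The best tree with $N$ scenarios has worst-case error of order $1/\log N$. For Black prices and piecewise affine formulae, Danskin's estimates of deltas and vegas converge at the square root of the rates in $n$, in mean over the parameter and at almost every parameter value.

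**Key-words:** stochastic programming, scenario tree, sensitivity, Danskin theorem, rate of convergence

## 1 Motivation

Let $W$ be a standard Brownian motion in $\mathbb R^d$, with filtration $(\mathcal F_t)$. A *contract* consists of dates $0\le t_1\le\dots\le t_K\le1$, a nonempty compact set $U$ of schedules $u=(u_1,\dots,u_K)$, and continuous unit revenues $c_k$. Each volume $u_k$ is a finite-dimensional vector. A *policy* is a $U$-valued random schedule such that $u_k$ is $\mathcal F_{t_k}$-measurable. The value of the contract is

$$v=\sup_u\ \mathbb E\sum_{k=1}^K c_k(W_{t_k})\cdot u_k. \tag{1}$$

Swing options, storage and gas portfolios have this form. Up to a change of sign, the problem of Cen, Bonnans and Christel [3] corresponds to a polytope $U$, described by local bounds and a terminal constraint on a state $\sum_kA_ku_k$. Its difficulty is that the state has one coordinate per volume commitment, even when there are few price factors. The method of [3] replaces the factors by a recombining tree, solves the tree problem by dual dynamic programming, and obtains the sensitivities from Danskin's formula. Convergence is established there without a rate. This leaves a basic question: must the tree be refined when the portfolio acquires more constraints and more dates?

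The general estimates known to us are of first order in the spatial step. The nested distance bounds of Pflug and Pichler [11] use a number of scenarios of order $\delta^{-dK}$ for accuracy $\delta$. For one swing option, Bardou, Bouthemy and Pagès [1] give a bound linear in the quantization error and observe a quadratic one numerically. For switching between finitely many regimes, with more general dynamics, Gassiat, Kharroubi and Pham [4] obtain order $n^{-1/2}$ for time discretization. Lamberton [6] reaches order $1/n$, up to a power of $\log n$, for the American put, using the regularity of its free boundary problem. Formulae for sensitivities of multistage linear programs are developed in [5, 14].

We determine the worst-case error over all contracts of bounded notional (Definition 2.1) whose positive dates stay away from $0$.

| Approximation of $W$ | Exact order of the worst-case error | Proof |
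|---|---|---|
| Trinomial tree, $n$ steps | $1/n$ | Theorem 3.4, Section 5.1 |
| Binomial tree, $n$ steps | $(\log n)/n$ | Theorems 3.4 and 5.2 |
| Best tree with $N$ scenarios | $1/\log N$ | Theorem 5.3 |

Thus one tree serves all these contracts, whatever their state dimension and number of dates. The orders $1/n$ and $1/\log N$ are the squares of the corresponding spatial errors, so a Lipschitz stability bound cannot give them. Theorem 4.1 gives the resulting rates for Danskin's estimates. Our upper bounds concern trees with independent, identically distributed steps. They do not cover the marginal quantization trees used in [3].

The proof needs no information on the optimal policy. After adding a small noise to the starting point of one walk, we generate the other walk from it, without anticipation, as its conditional mean. Jensen's inequality then compares the two values.

Several ideas are borrowed. Comparison by discarding information is due to Blackwell [2], and convex ordering is applied to swing contracts in [9]. Adding independent noise to obtain an ordering appears in [12]. The small value of extra initial information has a static counterpart in [8]. The closest work in spirit is that of Peng and Cheng [10]. In sequential experiment design, they show that matching four moments bounds the change in optimal sample size by a constant, by summing a series of corrections. Our corrections depend on the path only through factors of modulus one. This is what allows us to treat the borderline case of three moments sharply.

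Section 2 describes the price model and the trees. Section 3 estimates the error on the value, and Section 4 the error on the sensitivities. Section 5 proves the lower bounds, with one construction left to the appendix.

## 2 Price model and discretization

### 2.1 Price model

Fix $a>0$ and set $\|g\|=\sup_x e^{-a|x|}|g(x)|$ for $g:\mathbb R^d\to\mathbb R$.

**Definition 2.1.** A contract has *notional at most $M$* if there are convex functions $\psi_k$ such that, for every $u\in U$, the functions $c_k\cdot u_k+\psi_k$ are convex and

$$\sum_k\big(\|c_k\cdot u_k+\psi_k\|+\|\psi_k\|\big)\le M.$$

For $0<\tau\le1$, let $\mathcal C(M,\tau)$ be the class of such contracts with all dates in $\{0\}\cup[\tau,1]$.

The set $U$ need not be convex, so whole cargoes and start-up decisions are allowed.

**Example 2.2.** In the Black model, the spot prices at date $t_k$ are $\xi_k(W_{t_k})$, where

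$$\xi_k^i(x)=F_k^i\exp\big(\sigma_i\cdot x-|\sigma_i|^2t_k/2\big).$$

Here $F_k^i>0$ is the forward curve, and the vectors $\sigma_i$ carry the volatilities and correlations. Suppose that each coordinate of $c_k$ is a continuous piecewise affine function of $\xi_k$, as in the portfolio of [3].

Such a function is a difference $h-\tilde h$ of convex piecewise affine functions. After adding the same multiple of $\sum_i\xi^i$ to both, they are nondecreasing in each variable. Then $h\circ\xi_k$ and $\tilde h\circ\xi_k$ are convex. Let $\bar u$ bound the absolute value of the corresponding volume. If $a\ge\max|\sigma_i|$, we may take for $\psi_k$ the sum over coordinates of $\bar u\,(h+\tilde h)\circ\xi_k$.

The notional is therefore at most the total capacity, summed over dates and routes, times a constant depending only on the price data.

### 2.2 Discretization

Let $\mu$ be a finitely supported law on $\mathbb R^d$ with the same moments as $\mathcal N(0,I)$ up to order $p\in\{3,4\}$. With independent $\Delta_j$ of law $\mu$, set

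$$W^n_t=n^{-1/2}\sum_{j\le nt}\Delta_j.$$

Let $v_n$ be the value (1) with $W^n$ and its filtration in place of $W$. The contract keeps all its dates, so $K$ may be much larger than $n$.

The two main examples have independent coordinates. In the *binomial* tree they equal $\pm1$ with probability $1/2$, and $p=3$. In the *trinomial* tree they equal $-\sqrt3,0,\sqrt3$ with probabilities $1/6,2/3,1/6$, and $p=4$. For $n\ge2$ put

$$\varepsilon_n=\frac{\log n}{n}\quad(p=3),\qquad \varepsilon_n=\frac1n\quad(p=4).$$

Unless stated otherwise, the positive constants $c,C$ depend only on $d$, $a$ and the step laws.

## 3 Convergence of the optimal value

### 3.1 A non-anticipative projection

The following construction replaces the nearest neighbour projection of quantization methods.

**Proposition 3.1.** *Let $\mu_X,\mu_Y$ be the laws $\mu$ and $\mathcal N(0,I)$, in either order. There are an even probability density $\nu(z)\le C(1+|z|)^{-(d+p-1)}$ and processes $(X_j,Y_j)_{j\ge0}$ such that:*

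1. *$X$ is a random walk with step law $\mu_X$ and initial density $\nu$, and $Y$ is a random walk with step law $\mu_Y$ started at $0$;*
2. *$Y_j$ is a function of $X_0,\dots,X_j$ and of auxiliary variables independent of $X$;*
3. *given $Y_0,\dots,Y_j$, the difference $X_j-Y_j$ has mean zero and a density bounded by $2\nu$.*

*Proof.* We first construct the conditional densities of $X_j$, and then the processes. Write $\hat f(\zeta)=\int e^{i\zeta\cdot x}f(dx)$ and $q=d+p-1$.

*Step 1: the initial density.* The density $\nu_0$ proportional to $(1+|z|^2)^{-q/2}$ is a mixture of centred isotropic Gaussians. Hence $|\partial^\beta\hat\nu_0(\zeta)|\le C_\beta|\zeta|^{-|\beta|}$ for all multi-indices $\beta$.

Convolve $\nu_0$ with an even Schwartz probability density whose Fourier transform is supported in the unit ball. The result $\nu_1$ is bounded above and below by positive multiples of $(1+|z|)^{-q}$. Set $\nu=D^{-d}\nu_1(\cdot/D)$, where $D$ is a large power of two. Then $\hat\nu$ vanishes for $|\zeta|\ge1/D$ and, uniformly in $D$,

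$$|\partial^\beta\hat\nu(\zeta)|\le C_\beta|\zeta|^{-|\beta|},\qquad \nu(z)\ge cD^{p-1}(D+|z|)^{-q}. \tag{2}$$

*Step 2: correction kernels.* Split a dyadic partition of unity into finitely many pieces. This gives points $\theta_i$ in the annulus $\{1/2\le|\eta|\le2\}$ and smooth functions $\chi_i$, supported in that annulus and in $\{|\eta-\theta_i|\le|\theta_i|/4\}$, with

$$\sum_{\ell\in2^{\mathbb Z}}\sum_i\chi_i(\ell\zeta)=1\qquad(\zeta\ne0).$$

Only scales $\ell\ge D$ contribute where $\hat\nu\neq0$. For each cell $Q=(\ell,i)$ with $\ell\ge D$, put $\theta_Q=\theta_i/\ell$ and

$$\rho_Q(\zeta)=\frac{\hat\mu_X(\zeta)}{\hat\mu_Y(\zeta-\theta_Q)},\qquad 
b_Q(\zeta)=\frac{\chi_i(\ell\zeta)\,(\hat\mu_X-\hat\mu_Y)(\zeta)\,\hat\nu(\zeta)}{\hat\mu_Y(\zeta-\theta_Q)}.$$

For large $D$ the denominators are close to $1$ on the support of $\chi_i(\ell\,\cdot)$. For integers $t\ge0$, let $e_{Q,t}$ be the inverse Fourier transform of $\rho_Q^tb_Q$.

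Use the variable $\eta=\ell\zeta$ on the support of $\chi_i$. In every $C^r$ norm,

$$\ell^2\log\rho_Q(\eta/\ell)=-\tfrac12\big(|\eta|^2-|\eta-\theta_i|^2\big)+O(1/\ell).$$

Moreover $|\eta|^2-|\eta-\theta_i|^2\ge|\theta_i|^2/2\ge1/8$. So for large $D$, the $C^r$ norm of $\rho_Q^t$ in this variable is at most $C_re^{-ct/\ell^2}$. Moment matching and (2) bound that of $b_Q$ by $C_r\ell^{-p-1}$. Integration by parts gives

$$|e_{Q,t}(z)|\le C\ell^{-d-p-1}e^{-ct/\ell^2}(1+|z|/\ell)^{-q-1}.$$

Summing over $t$ and over the cells,

$$\sum_{Q,t}|e_{Q,t}(z)|\le C\sum_{\ell\ge D}\frac{\ell}{(\ell+|z|)^{q+1}}\le C(D+|z|)^{-q}\le\tfrac12\nu(z). \tag{3}$$

The last inequality follows from (2) for $D$ large enough. We now fix $D$.

*Step 3: conditional densities.* For any sequence $y_0=0,y_1,\dots,y_j$, define

$$\pi_j(x)=\nu(x-y_j)+\operatorname{Re}\sum_Q\sum_{s=0}^{j-1}e^{-i\theta_Q\cdot(y_j-y_s)}\,e_{Q,j-1-s}(x-y_j). \tag{4}$$

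By (3), $\pi_j$ lies between $\frac12\nu(\cdot-y_j)$ and $\frac32\nu(\cdot-y_j)$. Each $e_{Q,t}$ has zero mass and zero first moment, because its Fourier transform vanishes near $0$. Since $\nu$ has a finite first moment, dominated convergence shows that $\pi_j$ is a probability density with mean $y_j$.

We claim that

$$\int\pi_{j+1}(x;y_0,\dots,y_j,y_j+\delta)\,\mu_Y(d\delta)=(\mu_X*\pi_j)(x). \tag{5}$$

It is enough to check this before taking real parts in (4). The Fourier transform of the left side is then $e^{i\zeta\cdot y_j}$ times

$$\hat\mu_Y\hat\nu+\sum_Q\hat\mu_Y(\zeta-\theta_Q)\sum_{s=0}^{j}e^{-i\theta_Q\cdot(y_j-y_s)}\rho_Q^{\,j-s}b_Q.$$

The terms with $s=j$ add up to $(\hat\mu_X-\hat\mu_Y)\hat\nu$. For $s<j$ we have $\hat\mu_Y(\zeta-\theta_Q)\rho_Q^{j-s}=\hat\mu_X\rho_Q^{j-1-s}$. The total is the Fourier transform of the right side. Both sides are continuous in $x$, so (5) holds everywhere.

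*Step 4: the processes.* Take $X$ as in assertion 1 and $Y_0=0$. Having observed $X_{j+1}$, use a fresh uniform variable to draw $\delta$ from

$$\frac{\pi_{j+1}(X_{j+1};Y_0,\dots,Y_j,Y_j+\delta)}{(\mu_X*\pi_j)(X_{j+1})}\,\mu_Y(d\delta),$$

which is a probability law by (5). Set $Y_{j+1}=Y_j+\delta$.

Suppose that $(Y_0,\dots,Y_j)$ is a $\mu_Y$-walk and that, given this walk, $X_j$ has density $\pi_j$. This holds for $j=0$. Then $X_{j+1}$ has conditional density $\mu_X*\pi_j$. So $(\delta,X_{j+1})$ has conditional law $\mu_Y(d\delta)\pi_{j+1}(x)dx$, and the induction continues. $\square$

### 3.2 Comparison of optimal values

In the next two lemmas we assume that

$$g_k:=c_k\cdot u_k\ \text{ is convex and }\ \sum_k\|g_k\|\le1,\quad\text{for every }u\in U. \tag{6}$$

Let $f(x)$, $f_n(x)$ and $f_G(x)$ be the values when the factor process is, respectively, $x+W_t$, $x+W_t^n$ and the Gaussian walk $x+W_{\lfloor nt\rfloor/n}$. Each process is taken with its own filtration. Policies are functions of the increments, so the set of policies does not depend on $x$. The three functions are therefore convex. They are bounded in absolute value by $Ce^{a|x|}$.

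**Lemma 3.2.** *Assume (6). There are symmetric random vectors $Z,Z'$, with $|Z|\le1$, $|Z'|\le2$ and $\mathbb E|Z|^2+\mathbb E|Z'|^2\le C\varepsilon_n$, such that*

$$f_n(x)\le\mathbb Ef(x+Z)+C/n\quad(|x|\le4),\qquad f(0)\le\mathbb Ef_n(Z')+C/n. \tag{7}$$

*Proof.* Take the processes of Proposition 3.1 for $j\le n$ and divide them by $\sqrt n$, keeping the same letters. Let $f_X,f_Y$ be the value functions for the step laws $\mu_X,\mu_Y$. Put

$$R_j=X_j-Y_j,\qquad A=\{|X_0|\le1\},\qquad Y^*=\max_{j\le n}|Y_j|.$$

The bound on $\nu$ gives

$$\mathbb E\big[|R_j|1_{|R_j|>1}\,\big|\,Y_0,\dots,Y_j\big]\le C/n,\qquad \mathbb E|X_01_A|^2\le C\varepsilon_n. \tag{8}$$

The steps are bounded or Gaussian. Hence each walk moves a distance $r$ from its start within $n$ steps with probability at most $Ce^{-cr^2}$.

*Step 1: a tail estimate.* We show that

$$\mathbb E[1_{A^c}e^{aY^*}]\le C/n. \tag{9}$$

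Let $B$ be the event that all steps of $Y$ have length at most $1$. Since $\mathbb P(B^c)\le Cne^{-cn}$, the Cauchy–Schwarz inequality disposes of $B^c$.

For integers $i\ge0$, let $T_i$ be the first time at which $|Y_j|\ge i$. Set $E_i=\{T_i\le n,\ |R_{T_i}|>1\}$. Then $E_0=A^c$, and (8) gives $\mathbb P(E_i)\le Cn^{-1}e^{-ci^2}$.

Fix an integer $m\ge0$. On $A^c\cap B\cap\{Y^*\ge m\}$, let $i\le m$ be the largest index for which $E_i$ occurs. The case $i\ge m/2$ has probability at most $Cn^{-1}e^{-cm^2}$.

If $i<m/2$, then $|X_{T_{i+1}}|\le i+3$ and $|X_{T_m}|\ge m-1$. So $X$ oscillates by at least $m/2-4$ after $T_i$. Its increments after $T_i$ are independent of $E_i$, so this case also has probability at most $Cn^{-1}e^{-cm^2}$. Multiplying by $e^{a(m+1)}$ and summing over $m$ proves (9).

*Step 2: transfer of a policy.* Let $u$ be a policy for $Y$ and let $|x|\le4$. For each $k$, write $j=\lfloor nt_k\rfloor$, and let $p_k$ be the subgradient of least norm of $g_k$ at $x+Y_j$. By convexity, $|p_k|\le C\|g_k\|e^{a|Y_j|}$ and

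$$L_k:=g_k(x+Y_j)+p_k\cdot R_j\le g_k(x+X_j).$$

Assertion 3 of Proposition 3.1 gives $\mathbb EL_k=\mathbb Eg_k(x+Y_j)$. Given $X_0$ and the auxiliary variables, $u$ is a policy for the walk $X$. Thus

$$\mathbb E\Big[1_A\sum_kL_k\Big]\le\mathbb E[1_Af_X(x+X_0)].$$

On the complement, (6), (8) and (9) give

$$\mathbb E\Big[1_{A^c}\sum_k|L_k|\Big]\le C\,\mathbb E[1_{A^c}e^{aY^*}]+C\sum_k\mathbb E\big[\|g_k\|e^{a|Y_j|}|R_j|1_{|R_j|>1}\big]\le C/n.$$

Take the supremum over $u$ and use $\mathbb P(A^c)\le C/n$. We obtain

$$f_Y(x)\le\mathbb Ef_X(x+X_01_A)+C/n\qquad(|x|\le4). \tag{10}$$

*Step 3: dates between two steps.* Jensen's inequality gives $f_G\le f$. With (10) for Gaussian $X$, this is the first part of (7).

Conversely, take a policy for $W$. By Jensen's inequality, its expected revenue does not decrease if $W_{t_k}$ is replaced by $W_{(\lfloor nt_k\rfloor+1)/n}$ in the payoff. The latter is $W_{1/n}$ plus a Gaussian walk at step $\lfloor nt_k\rfloor$. This walk is independent of $W_{1/n}$ and of the Brownian bridges between grid times. Conditioning on those variables gives $f(0)\le\mathbb Ef_G(W_{1/n})$.

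Replace $W_{1/n}$ by $0$ when its length exceeds $1$, at a cost $O(1/n)$. Then apply (10) with Gaussian $Y$. This proves the second part of (7). $\square$

**Lemma 3.3.** *Assume (6) and that all dates lie in $[\tau,1]$. Then $f$ is smooth and $|\nabla^2f(x)|\le C\tau^{-1/2}$ for $|x|\le5$.*

*Proof.* Let $\tilde f(y)$ be the value at time $\tau$ when the factor equals $y$. Then $f(x)=\mathbb E\tilde f(x+W_\tau)$. One inequality follows by conditioning on $\mathcal F_\tau$. For the other, choose nearly optimal policies on a fine countable partition of $\mathbb R^d$. This is possible because the expected revenues of policies are convex in $y$ and bounded by $Ce^{a|y|}$, hence locally equi-Lipschitz.

The same bounds give $|\nabla\tilde f(y)|\le Ce^{a|y|}$ almost everywhere. The claim follows from

$$\nabla^2f(x)=\tau^{-1}\mathbb E[\nabla\tilde f(x+W_\tau)\otimes W_\tau].\qquad\square$$

### 3.3 The error estimate

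**Theorem 3.4.** *For every tree of Section 2.2, every contract in $\mathcal C(M,\tau)$ and every $n\ge2$,*

$$|v_n-v|\le CM\tau^{-1/2}\varepsilon_n,$$

*where $C$ depends only on $d$, $a$ and $\mu$.*

*Proof.* In either model, the value is the difference of the values of the contracts paying $c_k\cdot u_k+\psi_k$ and $\psi_k$. Here $\psi_k$ is treated as an extra coordinate with volume fixed at $1$. After scaling, we may therefore assume (6).

Decisions at date $0$ are deterministic in both models, and it suffices to prove the bound for each fixed choice of them. So we may also assume that all dates lie in $[\tau,1]$.

Write $\varepsilon=\tau^{-1/2}\varepsilon_n$ and take $Z,Z'$ independent. Both are centred, so Lemma 3.3 gives

$$\mathbb Ef(Z)\le f(0)+C\varepsilon,\qquad \mathbb Ef(2Z'+Z)\le f(0)+C\varepsilon.$$

The first inequality and (7) give $f_n(0)\le f(0)+C\varepsilon$. For the reverse bound, use the convexity of $f_n$ and both parts of (7):

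$$f(0)\le\tfrac12f_n(0)+\tfrac12\mathbb Ef_n(2Z')+C/n\le\tfrac12f_n(0)+\tfrac12f(0)+C\varepsilon.\qquad\square$$

**Remark 3.5.** Suppose that $U$ is a polytope. The trinomial problem is a linear program made of at most $3^{dn}$ copies of the deterministic problem, linked by non-anticipativity. For a contract in $\mathcal C(M,\tau)$, it has error at most $\delta M$ once $n\ge C/(\delta\sqrt\tau)$. The number of copies is independent of the state dimension and of $K$. It is exponential in $1/\delta$. By Theorem 5.3, this cannot be avoided by a tree that serves all contracts.

## 4 Sensitivity analysis

Let the revenues $c_k(x,\alpha)$ depend on a parameter $\alpha\in[-2,2]$, with $U$ and the dates fixed. We make the following assumption.

**(S)** For each $\alpha$ the contract belongs to $\mathcal C(M,\tau)$. There are functions $\phi_k(x,\alpha)$, convex in $x$ and convex in $\alpha$, with $\sum_k\|\phi_k(\cdot,\alpha)\|\le M$, such that $c_k(x,\alpha)\cdot u_k+\phi_k(x,\alpha)$ is convex in $\alpha$ for all $x$ and $u\in U$.

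This covers deltas and vegas in Example 2.2. Let $(F,\sigma)$ be affine in $\alpha$ with $F>0$, and take $a\ge1+\max_{i,\alpha}|\sigma_i|$. Then $|\partial_\alpha^2\xi_k|$ is bounded by a multiple of $e^{a|x|}$. Since $h$ and $\tilde h$ are maxima of finitely many affine functions, (S) holds with

$$\phi_k=\sum\bar u\,\big[(h+\tilde h)\circ\xi_k+C'\alpha^2e^{a|x|}\big].$$

The sum is over coordinates and $C'$ depends only on the price data. Again $M$ is a multiple of the total capacity.

Given a tree policy $u$, Danskin's estimate of $v'(\alpha)$, as used in [3], is

$$\delta_n(\alpha,u)=\mathbb E\sum_k\partial_\alpha\big(c_k(W^n_{t_k},\alpha)\cdot u_k\big),$$

where $u$ is held fixed in the derivative. Each revenue is a difference of convex functions of $\alpha$, the trees are finite, and $U$ spans a finite-dimensional space. So these derivatives exist outside a countable set of $\alpha$.

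**Theorem 4.1.** *Assume (S) and $\varepsilon:=\tau^{-1/2}\varepsilon_n\le1/4$. There is a function $\mathcal E_n$ such that, for almost every $\alpha\in[-1,1]$ and every tree policy $u$ within $M\varepsilon$ of optimality at $\alpha$,*

$$|\delta_n(\alpha,u)-v'(\alpha)|\le\mathcal E_n(\alpha).$$

*It satisfies*

$$\int_{-1}^1\mathcal E_n(\alpha)\,d\alpha\le CM\sqrt\varepsilon,$$

*with $C$ depending only on $d,a,\mu$. For almost every fixed $\alpha$, $\mathcal E_n(\alpha)=O(\sqrt{\varepsilon_n})$ as $n\to\infty$, with a constant that may depend on $\alpha$ and on the contract.*

*Proof.* Put $\Phi(\alpha)=\mathbb E\sum_k\phi_k(W_{t_k},\alpha)$ and $V=v+\Phi$. Define $\Phi_n$ and $V_n$ in the same way on the tree. These four functions are convex and bounded by $CM$. By Theorem 3.4,

$$|V_n-V|+|\Phi_n-\Phi|\le CM\varepsilon.$$

Take $\alpha$ at which all the derivatives below exist. The expected revenue of $u$, increased by $\Phi_n$, is a convex minorant of $V_n$. At $\alpha$ it is within $M\varepsilon$ of $V_n$. Hence, with $h=\sqrt\varepsilon$,

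$$V(\alpha\pm h)\ge V(\alpha)\pm h\big(\delta_n(\alpha,u)+\Phi_n'(\alpha)\big)-CM\varepsilon.$$

Write $D_hV(\alpha)=V(\alpha+h)-2V(\alpha)+V(\alpha-h)$. Since $V'(\alpha)$ lies between the two difference quotients,

$$|\delta_n+\Phi_n'-V'|\le(D_hV+CM\varepsilon)/h.$$

The same argument applies to $|\Phi_n'-\Phi'|$. We may therefore take

$$\mathcal E_n=\big(D_h(V+\Phi)+CM\varepsilon\big)/h.$$

By convexity, $V+\Phi$ is $CM$-Lipschitz on $[-3/2,3/2]$. The integral of its second difference over $[-1,1]$ reduces to two integrals of first differences over intervals of length $h$. It is thus at most $CMh^2$, which gives the bound in mean.

Finally, a convex function is twice differentiable almost everywhere. At such points $D_h(V+\Phi)=O(h^2)$. $\square$

## 5 Optimality of the estimates

### 5.1 Call option

Take $d=1$, one date $t_1=1$, $U=[0,1]$ and $c_1(x,\alpha)=(3+\alpha)e^{\sigma x-\sigma^2/2}-1$, with $0<\sigma\le a$. On $[-1,1]$ the Black price satisfies $v''\ge c'>0$. On the binomial or trinomial tree, $v_n$ is piecewise affine there, with $O(\sqrt n)$ pieces.

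On a piece of length $l$, the maximum of $|v_n-v|$ and the integral of $|v_n'-v'|$ are both at least a fixed multiple of $l^2$. It follows that

$$\sup_{|\alpha|\le1}|v_n-v|\ge c''/n,\qquad\int_{-1}^1|v_n'-v'|\,d\alpha\ge c''/\sqrt n.$$

For an optimal tree policy, $\delta_n=v_n'$ almost everywhere. So the orders in $n$ of Theorem 3.4 and of the mean bound in Theorem 4.1 are exact for the trinomial tree. We do not determine whether the logarithm is needed for binomial sensitivities.

Some dependence on $\tau$ is also necessary. The revenue $uW_\tau$, with $u\in[0,1]$ and $\tau=1/n$, has error of order $n^{-1/2}=\tau^{-1/2}/n$ on both trees.

### 5.2 Binomial tree

We now construct a contract that detects the wrong fourth moment of the binomial step at about $\log n$ spatial scales at once. Its revenues are martingale increments under Brownian prices, as in martingale duality [13].

Let $P$ denote convolution with $\mathcal N(0,1)$ on $\mathbb R$, and let $P_bH(x)=\frac12(H(x+1)+H(x-1))$. Put $m=\lfloor n/2\rfloor$. A *path* is a sequence of integers $y_0,\dots,y_m$ with $|y_0|\le n$ and $|y_t-y_{t-1}|=1$. The *random path* is the simple random walk from $0$, observed at times $n-m,\dots,n$.

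**Lemma 5.1.** *For large $n$ there are smooth functions $G_t:\mathbb R\to\mathbb R$, $-1\le t\le m$, with $G_{-1}=G_m=0$, where $G_t$ depends on the path only through $y_0,\dots,y_t$, such that:*

*(a) for every path, $|G_t|\le n$ and $G_t$ is supported in $[-3\sqrt n,3\sqrt n]$;*

*(b) for every path, $PG_t-G_{t-1}\le C$ on $\mathbb R$;*

*(c) for the random path, $H_t:=\frac12|\cdot|*G_t$ satisfies*

$$\mathbb E\sum_{t=0}^{m-1}(P_b-P)H_t(y_t)\ge c\,n\log n.$$

The proof is in Appendix A.

**Theorem 5.2.** *For every large $n$ there is a contract in $\mathcal C(1,1/2)$, with $U$ a polytope, for which the binomial tree gives*

$$v_n-v\ge c\,\frac{\log n}{n}.$$

*Proof.* The contract uses only the first factor. Its dates are $(n-m+t)/n$ for $0\le t\le m$. At the date with index $t$, the holder announces the next point $y_t$ of a path. If the factor equals $x$, the revenue is

$$g_t(x)=n^{-2}\Lambda_t(\sqrt n\,x),\qquad\Lambda_t=H_{t-1}-PH_t.$$

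To obtain the form (1), let $u_t$ be the unit vector indexed by $(y_0,\dots,y_t)$. Take for $U$ the convex hull of the resulting schedules.

*Notional.* By (b), $\Lambda_t''=G_{t-1}-PG_t\ge-C$. So $g_t+\psi_t$ is convex for $\psi_t(x)=Cx^2/n$, and $\sum_t\|\psi_t\|\le C$.

By (a), $|\Lambda_t''(z)|\le ne^{-(|z|-3\sqrt n)^2/2}$ for $|z|\ge4\sqrt n$. The negative parts of the $\Lambda_t''$ therefore have total integral at most $Cn^{3/2}$. The same is true of the positive parts, since $\sum_t\int\Lambda_t''=0$ by telescoping. As $\Lambda_t=\frac12|\cdot|*\Lambda_t''$, we get

$$\sum_t\|g_t\|\le Cn^{-2}\sum_t\int(\sqrt n+|z|)\,|\Lambda_t''(z)|\,dz\le C.$$

These bounds pass to the convex hull, so the notional is at most $C$.

*Values.* For any policy, let $\bar H_t$ be the average of $H_t$ with weights $u_t$. It is known at the date with index $t$. The weights $u_{t-1}$ are the marginals of $u_t$, so the revenue is $n^{-2}(\bar H_{t-1}-P\bar H_t)(\sqrt n\,x)$.

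Under Brownian prices, the rescaled factor moves between dates by the kernel $P$. The expected revenues then telescope to zero, and $v=0$. On the tree, the holder can announce the actual path. By (c), this earns at least $c(\log n)/n$. Dividing the revenues by a constant finishes the proof. $\square$

This contract depends on $n$, its price formulae are smooth functions of the log-price, and its state dimension is exponential in $n$. The theorem concerns the worst case over the class. It does not assert that a fixed contract converges at this rate.

### 5.3 Arbitrary scenario trees

A *tree with $N$ scenarios* is any adapted $\mathbb R^d$-valued process $(\hat W_t)_{t\in[0,1]}$ on a filtered probability space with at most $N$ points. Let $\hat v$ be the corresponding value (1).

**Theorem 5.3.** *For $N\ge2$, with constants depending only on $d$ and $a$,*

$$\frac c{\log N}\le\inf_{\hat W}\ \sup_{\mathcal C(1,1/2)}|\hat v-v|\le\frac C{\log N}.$$

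*The infimum is over trees with $N$ scenarios. The lower bound holds already for polytopes $U$.*

*Proof.* For the upper bound, apply Theorem 3.4 to the trinomial tree with $n=\lfloor\log N/(d\log3)\rfloor$. If $n<2$, take $\hat W=0$.

For the lower bound, fix $\hat W$. Take $K=\lceil\log N\rceil+K_0$ dates $t_k=\frac12+\frac k{2K}$, with $K_0$ chosen below. Each scenario defines a vector $z=(\tanh\hat W^1_{t_k})_{k\le K}$. To it we attach the revenues

$$-K^{-1}(\tanh x^1-z_k)^2.$$

They are linear in $u_k=(1,z_k,z_k^2)$. Let $U$ be the convex hull of these schedules, of which there are at most $N$. With $\psi_k=C|x|^2/K$, the notional is at most $C$.

On the tree the holder follows the realized scenario, so $\hat v=0$. Under Brownian prices, even knowledge of the whole path gives only

$$v\le-K^{-1}\,\mathbb E\min_z\sum_k(\tanh W^1_{t_k}-z_k)^2.$$

Let $y_k\in[-1,1]$ minimize $|\tanh y_k-z_k|$. For $|x|\le1$ we have $|\tanh x-z_k|\ge c|x-y_k|$. The event $\{\max_{t\le1}|W^1_t|\le1\}$ has some probability $c_0>0$.

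The density of $(W^1_{t_k})_k$ is at most $(K/\pi)^{K/2}$. A ball of radius $r$ in $\mathbb R^K$ has volume at most $(2\pi er^2/K)^{K/2}$. Choose $r$ with $2er^2=e^{-2}$. The probability that $(W^1_{t_k})_k$ lies within $r$ of one of the vectors $y$ is then at most $Ne^{-K}$. For a large absolute $K_0$, this is at most $c_0/2$. Hence $v\le-c/K$, and we rescale the revenues as before. $\square$

By comparison, the best mean-square approximation of Brownian paths by $N$ paths has $L^2$ error of order $(\log N)^{-1/2}$ [7]. The optimal valuation error is the square of this quantity, even though policies must be non-anticipative.

## A Appendix – Proof of Lemma 5.1

Each scale will contribute order $n$ to (c). Its contribution to (b) will be concentrated at distances from $y_t$ comparable to that scale. This is why all the scales can be added without enlarging the constant in (b).

Let $\ell$ range over the powers of two in $[n^{1/8},n^{1/4}]$. Choose $J$ with $\log n\le2^J<2\log n$, and let $B$ be a large even absolute constant. For $0\le j\le J$ put

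$$\theta=\pi/\ell,\qquad L_j=8^j\ell^2,\qquad h_j=4^jB,\qquad r_j=h_j\ell.$$

Fix a smooth $\chi$ with $0\le\chi\le1$, equal to $1$ on $[-2,2]$ and supported in $[-3,3]$. We call a term *negligible* if it is bounded by $n^Ce^{-c\ell^2}$.

### A.1 Construction

Fix $\ell$ and an offset $o\in\{0,\dots,L_J-1\}$. We define nested time intervals, called *runs*. A run of level $j$ that starts at time $s$ has centre $y_s$, a plateau $\chi_j(x)=\chi((x-y_s)/r_j)$, and a score $S$.

* A run of level $0$ ends when $|y_t-y_s|=\ell$ or $t=s+L_0$, whichever comes first. Its score is $\varphi_t(y_t)$, where
$$\varphi_t(x)=e^{\theta^2(t-s)/2}\cos\theta(x-y_s)-1.$$
* A run of level $j\ge1$, as long as it has not ended, starts a child run of level $j-1$ at each time $s+iL_{j-1}$, $0\le i\le7$. Its score is the sum of the final scores of its finished children. It ends at the first time $t>s$ at which no child is in progress and one of the following holds: eight children have finished, $|S|>h_j/2$, or $|y_t-y_s|\ge r_j/2$.
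* A run of level $J$ starts at each time $s\equiv o\pmod{L_J}$ such that $0\le s\le m-L_J$ and $|y_s|\le2\sqrt n$.

At each time we process the endings first, from level $0$ upwards, and then the starts, from level $J$ downwards.

Take $B\ge1+e^{\pi^2/2}$. By induction, a run of level $j$ lasts at most $L_j$ steps, its score satisfies $|S|\le h_j$, and the path stays within $r_j$ of its centre. A parent's plateau equals $1$ on the support of its child's plateau. Runs of level $j$ start only at times congruent to $o$ modulo $L_j$.

Define $G_t^{\ell,o}$ as a sum over the runs in progress after time $t$ has been processed. Each run contributes two terms:

* its *main term*, which is $\varphi_t\chi_0$ at level $0$ and $S\chi_j$ at level $j\ge1$;
* its *reserve*, which is $h_j(\chi_{j+1}-\chi_j)$ for $j<J$, where $\chi_{j+1}$ is its parent's plateau, and $h_J\chi_J$ for $j=J$.

Finally, set

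$$G_t=\sum_\ell\frac{\ell^2}{L_J}\sum_oG_t^{\ell,o}. \tag{11}$$

No run is in progress at time $-1$ or after time $m$. Property (a) holds for large $n$, since $h_J=O(\log^2n)$ and $\ell\le n^{1/4}$.

### A.2 Proof of (b)

Write $z=x-y_t$ and $A_j=\{r_j/2\le|z|\le20r_j\}$. Let $G_t^-$ be $G_{t-1}^{\ell,o}$ with $\varphi_{t-1}$ replaced by $\varphi_t$. This is the function at time $t$ before any ending or start. Then

$$PG_t^{\ell,o}-G_{t-1}^{\ell,o}=(PG_t^--G_{t-1}^{\ell,o})+P(G_t^{\ell,o}-G_t^-).$$

*The first term.* We have $P\varphi_t=\varphi_{t-1}$. Taylor's formula gives

$$|P(\varphi_t\chi_0)-\varphi_{t-1}\chi_0|\le C\ell^{-2},\qquad|P\chi_j-\chi_j|\le Cr_j^{-2}.$$

The function $\chi_j$ varies only where $r_j\le|z|\le4r_j$. These expressions are therefore negligible outside $A_0$ and $A_j$, respectively. The constant coefficient of $\chi_j$ is at most $3h_j$ in absolute value. So, up to a negligible term, the first term is at most $C\ell^{-2}\sum_j4^{-j}1_{A_j}$.

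*Endings.* When a run of level $1\le j<J$ ends with score $S$, its two terms disappear and its parent gains $S\chi_{j+1}$. The change is

$$(S-h_j)(\chi_{j+1}-\chi_j)\le0.$$

At level $J$ the change is $-(S+h_J)\chi_J\le0$. At level $0$ it is the displayed expression with $j=0$, plus $(\varphi_t(y_t)-\varphi_t)\chi_0$.

If $|y_t-y_s|=\ell$, then $y_t$ minimizes $\varphi_t$, so this extra term is also nonpositive. Otherwise $t\equiv o\pmod{L_0}$, and the extra term is at most $C(|z|/\ell)1_{|z|\le4r_0}$.

*Starts.* A new run has score $0$, and $\varphi_s\le0$. So only its reserve can increase the function. For $j<J$ the increase is at most $h_j1_{2r_j\le|z|\le16r_j}$. For $j=J$ it is at most $h_J$.

Now apply $P$ to these bounds and average over $o$. A fraction $1/L_j$ of the offsets satisfies $t\equiv o\pmod{L_j}$, and $\ell^2h_j/L_j=B2^{-j}$. The contribution of the scale $\ell$ to $PG_t-G_{t-1}$ is therefore at most

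$$C\Big(\frac{|z|+1}{\ell}\,1_{|z|\le5B\ell}+\sum_{j=0}^J2^{-j}1_{A_j}+2^{-J}\Big),$$

where the last term absorbs the negligible ones.

Sum over $\ell$. The first terms form a bounded geometric series. For fixed $j$ and $z$, the set $A_j$ contains $z$ for at most six values of $\ell$. There are $O(\log n)$ scales, and $2^{-J}\le1/\log n$. This proves (b).

### A.3 Proof of (c)

Fix $\ell$ and $o$, and put $H_t^{\ell,o}=\frac12|\cdot|*G_t^{\ell,o}$. Within distance $\ell$ of $y_t$, all the plateaus in use equal $1$. There $G_t^{\ell,o}$ is a constant, plus $\varphi_t$ if a run of level $0$ is in progress.

The operator $P_b-P$ annihilates quadratic polynomials. Up to a negligible Gaussian tail, $(P_b-P)H_t^{\ell,o}(y_t)$ is thus zero when no run of level $0$ is in progress. Otherwise it equals

$$\frac{e^{-\theta^2/2}-\cos\theta}{\theta^2}\;e^{\theta^2(t-s)/2}\cos\theta(y_t-y_s). \tag{12}$$

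*Gain from one run of level $0$.* Condition on the past at its start $s$, and let $T$ be its duration. The process

$$M_i=\frac{\cos\theta(y_{s+i}-y_s)}{\cos^i\theta}$$

is a martingale with $M_0=1$. It is negative when $|y_{s+i}-y_s|=\ell$. Optional stopping gives $\mathbb E[M_i;T>i]\ge1$ for $i<\ell^2$.

Put $\beta=e^{\theta^2/2}\cos\theta=1-O(\theta^4)$. At time $s+i$, the quantity (12) equals $(\theta^2/12+O(\theta^4))\beta^iM_i$. For large $n$ we have $\beta^i\ge1/2$ for all $i<\ell^2$. The expected sum of (12) over the run is therefore at least $\ell^2\theta^2/26>1/3$.

*Number of runs.* A run of level $J$ contains $8^J$ possible starting times for runs of level $0$. One of them is missed only if, for some $j\ge1$, the enclosing run of level $j$ starts and then ends because of its displacement or its score.

Condition on the start of that run. By Kolmogorov's inequality, the displacement reaches $r_j/2$ with probability at most $4L_j/r_j^2=4B^{-2}2^{-j}$.

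Its score is a partial sum of at most $8^j$ final scores of runs of level $0$, with zero counted for a run that does not start. Each of these is bounded by $1+e^{\pi^2/2}$. Each has conditional mean $O(\ell^2|\beta-1|)=O(\ell^{-2})$, given the past at its starting time. The total drift is $O(8^J\ell^{-2})=o(1)$. By the martingale maximal inequality, the score exceeds $h_j/2$ in absolute value with probability at most $C_08^j/h_j^2=C_0B^{-2}2^{-j}$, where $C_0$ does not depend on $B$.

Fix $B$ so large that these probabilities, summed over $j$, are at most $1/2$. Each run of level $J$ then contains at least $8^J/2$ runs of level $0$ on average.

By Chebyshev's inequality, $\mathbb P(|y_s|\le2\sqrt n)\ge3/4$. Since $L_J=o(m)$, there are on average at least $m/(2L_J)$ runs of level $J$. Hence there are on average at least $m/(4\ell^2)$ runs of level $0$.

With the weight $\ell^2$ in (11), each scale contributes at least $m/12-o(1)$ to the sum in (c). There are at least $c\log n$ scales, which proves (c). $\square$
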